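# RANDOM EFFECT BANDITS WITH ARM-DEPENDENT NOISE OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the stochastic multi-armed bandit (SMAB) with random effects and arm-dependent Gaussian noise, the ReUCBHL algorithm comes with a regret bound of order $\sqrt{n\log n\sum_k\sigma_k^2}$, derived with known variances. We allow every arm to have its own unknown symmetric log-concave noise density, and identify the quantity that replaces the sum of variances. It is a complexity $\Psi_n$ defined through Hellinger distances. One algorithm attains regret $O(\Psi_n)$, plus an initialization cost, for all such densities and all realized effects. The complexity never exceeds $2\sqrt{n\sum_k\sigma_k^2}$, and it can grow like any smaller positive power of $n$, or like $\log n$. Under a growth condition, the rate is minimax optimal even among algorithms that know the densities. Without that condition, and for $n\ge K^2$, no algorithm with a comparable guarantee improves the rate at even one collection of densities.

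## 1 INTRODUCTION

In many decision problems, the noise differs across actions in shape as well as in size. One treatment may be assessed by an assay with nearly normal errors, and another by an instrument whose errors lie within a fixed tolerance. Two such actions can have the same variance and need very different amounts of exploration. With $s$ observations, the center of a normal distribution is located to within $s^{-1/2}$, whereas that of a uniform distribution is located to within $s^{-1}$.

The SMAB is the standard model for such problems, and upper confidence bound (UCB) algorithms are a standard solution (Auer et al., 2002). Zhu & Kveton (2022) modeled the arm means as random effects. Anonymous (n.d.) allowed arm-dependent variances and proposed the h-likelihood algorithm ReUCBHL. Their Theorem 1 bounds the regret at the realized effects, with leading term of order $\sqrt{n\log n\sum_k\sigma_k^2}$. Its derivation takes the noise to be Gaussian and the fixed parameters to be known.

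In this study, we strengthen that theorem in three ways. First, the noise densities may be arbitrary symmetric log-concave densities, unknown and different across arms. Second, the leading term is replaced by a complexity $\Psi_n$, which saves at least the factor $\sqrt{\log n}$ and can save a power of $n$. Third, we prove matching lower bounds for each collection of densities, rather than only for the least favorable one. To our knowledge, this is the first finite-time characterization, up to constants, of gap-free regret that adapts to the noise distribution of each arm.

## 2 Formulation of Bandit Model

There are $K\ge2$ arms and $n\ge3K$ rounds. We write $\ell=\log(n/K)\ge1$ and $\log_+x=\max(\log x,0)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.1 Random effect SMAB with arm-dependent noise variance

The reward of arm $k$ in round $t$ is

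$$r_{k,t}=\mu_k+e_{k,t}\quad\text{with}\quad\mu_k=\mu_0+\delta_k,\tag{1}$$

where the noise terms are independent, with mean zero and variance $\sigma_k^2>0$. As in Anonymous (n.d.), the effects $\delta_k$ are held at their realized values. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. If $A_t$ is the arm pulled in round $t$, the regret is

$$R_n=E\sum_{t=1}^n\Delta_{A_t}.$$

Put $V=\sum_k\sigma_k^2$ and $\bar\sigma=K^{-1}\sum_k\sigma_k$. For Gaussian noise and random effect variance $\sigma_0^2$, the bound stated for ReUCBHL is

$$R_n\le4\sqrt{2\log n}\,\frac{\sqrt V}{\sigma_0}\sqrt{\sigma_0^2n+V}+O\Big(\delta_{\max}\frac V{\sigma_0^2}\log n\Big)+O(K\sqrt{\log n}),\tag{2}$$

where $\delta_{\max}=\max_k|\delta_k|$. We use (2) only for comparison.

### 2.2 Random effect SMAB with arm-dependent noise distribution

From now on, $e_{k,t}$ has a density $f_k$ that is log-concave and symmetric about zero. Examples are the Gaussian, Laplace, logistic, symmetrically truncated Gaussian and uniform densities. We call $\mathbf f=(f_1,\dots,f_K)$ the *noise profile*. Nothing is assumed about the realized effects.

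The squared Hellinger distance between $f_k$ and its shift by $x$ is

$$d_k(x)=1-\int\sqrt{f_k(y)f_k(y-x)}\,dy.$$

Detecting this shift takes about $1/d_k(x)$ observations. Define

$$\Phi_k(\varepsilon)=\sup_{0<x\le\sigma_k}\frac{x\log_+(x/\varepsilon)}{d_k(x)}.$$

The *complexity* of the profile is

$$\Psi_n=n\varepsilon_n,\quad\text{where }\varepsilon_n>0\text{ solves }\ n\varepsilon=\sum_{k=1}^K\Phi_k(\varepsilon).\tag{3}$$

Let $I_k\in(0,\infty]$ be the Fisher information of $f_k$ for location. It is infinite unless $\sqrt{f_k}$ has a square-integrable weak derivative.

**Proposition 1.** *Equation (3) has a unique solution, and the following hold.*

*(a) $\frac13\ell\sum_k\sigma_k\le\Psi_n\le2\sqrt{nV}$.*

*(b) For a fixed profile, $\limsup_{n\to\infty}\Psi_n^2/n\le3\sum_k1/I_k$.*

*(c) Suppose $0<\gamma\le1$ and $d_k(x)\asymp(x/\sigma_k)^{1+\gamma}$ on $(0,\sigma_k]$, uniformly in $k$. Then, with constants depending only on $\gamma$ and on those in this assumption,*

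$$\Psi_n\asymp n^{\gamma/(1+\gamma)}\Big(\sum_k\sigma_k^{1+\gamma}\Big)^{1/(1+\gamma)}.$$

The proof is in Appendix A.

## 3 Random effect SMAB with noise of unknown shape

### 3.1 Multiscale midrange estimator

Fix an arm and drop its subscript. The midrange of a block of rewards is the average of its maximum and minimum. Small blocks suit Gaussian noise and large blocks suit uniform noise, so we combine all dyadic block sizes.

A *batch of level* $m\ge0$ consists of 19 groups of $2^m$ fresh rewards, numbered $0,\dots,18$. For $j=0,\dots,m$:

- Split group 0 into consecutive blocks of size $2^j$, and let $T_j$ be the average of their midranges.
- Let $Y_{j,i}$ be the maximum of the first $2^j$ rewards in group $i$, and set

$$\hat v_j=\frac1{18}\sum_{i=1}^9(Y_{j,2i}-Y_{j,2i-1})^2,\qquad\hat u_j=2^{j-m}\hat v_j.$$

The estimate $\hat\mu$ minimizes the loss $\sum_j(T_j-\mu)^2/\hat u_j$, and $W$ serves as its standard error:

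$$W=\Big(\sum_{j=0}^m\frac1{\hat u_j}\Big)^{-1/2},\qquad\hat\mu=W^2\sum_{j=0}^m\frac{T_j}{\hat u_j}.\tag{4}$$

For the analysis, let $v_j$ be the variance of the maximum of $2^j$ rewards. Put $u_j=2^{j-m}v_j$ and $\omega_m=(\sum_{j\le m}1/u_j)^{-1/2}$.

**Lemma 1.** *For every symmetric log-concave noise density and every $m\ge0$:*

*(i) $E(\hat\mu-\mu)^2\le C\omega_m^2$, $\ EW^2\le\omega_m^2$ and $EW^{-2}\le C\omega_m^{-2}$.*

*(ii) $\omega_0=\sigma$ and $\omega_{m+1}\le\omega_m/\sqrt2$. Moreover, for all $x>0$,*

$$2^md(x)\le\tfrac12+12x^2/\omega_m^2.$$

Thus $O(1/d(x))$ rewards give accuracy $x$, together with an observable error scale. The proof is in Appendix A.

### 3.2 MidUCB Algorithm

A *stage* with parameters $(m,b)$ draws $2b-1$ batches of level $m$ from one arm. It then sets the index of that arm to the median of the $2b-1$ values

$$\hat\mu+aW,\tag{5}$$

where $a$ is a tuning constant. The algorithm, which we call MidUCB, is given in Table 1. It stops after $n$ pulls in total, even in the middle of a stage.

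| | |
|---|---|
| 1: | For each arm $k$, set $m_k=0$ and run a stage $(0,\,3+\lceil\ell\rceil)$ to obtain $U_k$. |
| 2: | **while** pulls remain **do** |
| 3: | Let $t$ be the number of pulls made since the end of line 1. |
| 4: | Select $k\in\arg\max_iU_i$ and set $m_k\leftarrow m_k+1$. |
| 5: | Set $b=3+\lceil\log(n/(t+1))\rceil$. |
| 6: | Run a stage $(m_k,b)$ on arm $k$ and replace $U_k$. |
| 7: | **end while** |

Table 1: MidUCB algorithm

The number of batches falls as the common clock $t$ advances. This calibrates the confidence level to $\Psi_n$ without estimating it. The algorithm uses none of $\mu_0$, $\sigma_0$, $\sigma_k$ or $f_k$.

**Theorem 1.** *There are absolute constants $a$ and $C$ such that, under the SMAB (1), for every symmetric log-concave noise profile and every realization of the effects, the regret of MidUCB satisfies*

$$R_n\le C\Big(\Psi_n+\log(n/K)\sum_{k=1}^K\Delta_k\Big).\tag{6}$$

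**Corollary 1.** *Under the same assumptions,*

$$R_n\le C\sqrt{n\sum_k\sigma_k^2}+C\sum_k\Delta_k\log(e+\Delta_k/\bar\sigma).$$

Compared with (2), the corollary removes $\sqrt{\log n}$ from the leading term, has a remainder independent of $n$, and contains no negative power of $\sigma_0$. It uses only the largest possible value of $\Psi_n$. Section 4.2 gives profiles for which (6) is much smaller. The proofs are in Appendix B.

### 3.3 Related Works

- **Variance-adaptive algorithms.** UCB-V (Audibert et al., 2009), the Gaussian policy of Cowan et al. (2018) and the bounded-kurtosis policy of Lattimore (2017) adapt to unknown variances. Saha & Kveton (2023) give variance-dependent Bayes regret bounds. These guarantees do not give the faster rates in Proposition 1(c).
- **Removal of logarithms.** MOSS (Audibert & Bubeck, 2009) attains $\sqrt{Kn}$ by lowering the confidence level as an arm is sampled. Lattimore (2018) lets that level depend on the counts of all arms. Line 5 of Table 1 follows these ideas.
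- **Special noise classes.** Cowan & Katehakis (2015) treat rewards known to be uniform. Khorasani & Weyer (2023) use symmetry to construct scale-free confidence bounds. Medians of repeated estimates were used in bandits by Bubeck et al. (2013).
- **Adaptive location estimation.** Stone (1975) attains the Fisher information asymptotically for an unknown symmetric density. Kao et al. (2024) adapt to rates faster than $s^{-1/2}$. Compton & Valiant (2025) attain the Hellinger rate up to logarithmic factors for mixtures of symmetric log-concave densities with a common center.

The closest work to Lemma 1 is Wang & Gao (2026), which we cite from memory. It attains the Hellinger rate by weighting quantile mid-summaries across dyadic scales. We therefore claim neither the multiscale idea nor the estimation rate as new. We prove a block version, with the moment bounds on $W$ that the index requires. Our contribution is the complexity (3), the algorithm, and Theorems 1 and 2.

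## 4 Optimality

### 4.1 Lower bounds

Let $\mathcal M$ be the set of mean vectors with $\ell\sum_k\Delta_k\le3\Psi_n$. By Proposition 1(a), it contains every vector with $\Delta_k\le\sigma_k$ for all $k$. Theorem 1 gives $\sup_{\mathcal M}R_n\le C\Psi_n$.

**Theorem 2.** *Fix a symmetric log-concave profile $\mathbf f$.*

*(i) Suppose that, for some $\kappa,\gamma\in(0,1]$,*

$$d_k(y)\ge\kappa(y/x)^{1+\gamma}d_k(x)\quad\text{for all }k\text{ and }0<x\le y\le\sigma_k.\tag{7}$$

*Then every algorithm, even one that knows $\mathbf f$, satisfies $\sup_{\mathcal M}R_n\ge c\kappa\gamma\,\Psi_n$.*

*(ii) Do not assume (7), and let $n\ge K\max_k\sigma_k/\bar\sigma$, which holds whenever $n\ge K^2$. Suppose an algorithm satisfies (6), with $A\ge1$ in place of $C$, for all symmetric log-concave profiles and all means. Then, at the profile $\mathbf f$,*

$$\sup_{\mathcal M}R_n\ge\frac{c\,\Psi_n}{\log(2A)}.$$

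Part (i) says that, under (7), not knowing the densities costs only a constant factor. Part (ii) is a constrained risk statement in the spirit of Brown & Low (1996). A gain of more than a constant at one profile forces a loss of more than a constant elsewhere.

### 4.2 Examples

If $I_k<\infty$, then $x^2/(10\sigma_k^2)\le d_k(x)\le I_kx^2/8$ on $(0,\sigma_k]$. The lower bound is (10) below, and the upper bound is the usual $L^2$ bound on a translate. Hence (7) holds with $\gamma=1$ and $\kappa=0.8/\max_k(I_k\sigma_k^2)$.

Next consider a rescaling of the density proportional to $(1-y^2)_+^\gamma$, with $0<\gamma<1$. At unit scale, the points within $2x$ of the endpoints contribute order $x^{1+\gamma}$ to $d(x)$. The rest contribute $O(x^2\int_x^1z^{\gamma-2}dz)=O(x^{1+\gamma})$. So Proposition 1(c) and (7) both apply.

For uniform noise, $d_k(x)=x/(2\sqrt3\sigma_k)$ on $(0,\sigma_k]$. Substitution in (3) gives Table 2.

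| Noise profile | Order of $\Psi_n$ |
|---|---|
| Gaussian, Laplace or logistic | $\sqrt{n\sum_k\sigma_k^2}$ |
| Rescaled $(1-y^2)_+^\gamma$, $0<\gamma<1$ | $n^{\gamma/(1+\gamma)}(\sum_k\sigma_k^{1+\gamma})^{1/(1+\gamma)}$ |
| Semicircle ($\gamma=1/2$), common $\sigma$ | $\sigma K^{2/3}n^{1/3}$ |
| One Gaussian arm, the others uniform, common $\sigma$ | $\sigma\sqrt n+\sigma K\log(n/K)$ |
| Uniform, common $\sigma$ | $\sigma K\log(n/K)$ |

Table 2: Rates attained by the same algorithm

The logarithm in the last row is a price of adaptation. Suppose the noise is known to be uniform with half-width $w=\sqrt3\sigma$. Pull each arm once, and then use the smallest observed reward plus $w$ as its index. The optimal arm's index never falls below $\mu^*$. Each pull of a suboptimal arm $k$ puts its index below $\mu^*$ with probability $\min\{1,\Delta_k/(2w)\}$. The regret is thus at most $\sum_k\max(\Delta_k,2w)$, which is $O(\sigma K)$ on $\mathcal M$. By Theorem 2(ii), an algorithm satisfying (6) must pay order $\sigma K\log(n/K)$.

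## 5 Conclusion

For arm-dependent symmetric log-concave noise, the gap-free regret is governed by $\Psi_n$. The variance-based rate is its largest possible order and is reached by Gaussian noise. MidUCB attains $\Psi_n$, up to its initialization cost, without knowing the densities.

The algorithm needs the horizon, and its constants are large and have not been optimized, so we make no claim about empirical performance. Asymmetric noise and time-varying contexts are not covered.

## References

Anonymous. Random effect bandits using h-likelihood procedure. Manuscript under double-blind review, n.d.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

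S. Bobkov and G. Chistyakov. On concentration functions of random variables. *Journal of Theoretical Probability*, 2015.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

W. Cowan, J. Honda, and M. Katehakis. Normal bandits of unknown means and variances. *JMLR*, 2018.

W. Cowan and M. Katehakis. An asymptotically optimal policy for uniform bandits of unknown support. Preprint, 2015.

Y.-C. Kao, M. Xu, and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*, 2024.

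M. Moravej Khorasani and E. Weyer. Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*, 2023.

T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. *NeurIPS*, 2017.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

A. Saha and B. Kveton. Only pay for what is uncertain: variance-adaptive Thompson sampling. arXiv:2303.09033, 2023.

C. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 1975.

Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. Preprint, 2026.

R. Zhu and B. Kveton. Random effect bandits. *AISTATS*, 2022.

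## APPENDIX A

We use three standard facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). In particular, if $f$ is a log-concave density with distribution function $F$, then the density $sF^{s-1}f$ of the maximum of $s$ draws is log-concave.
- **(F2)** A log-concave density with variance $v$ is bounded by $v^{-1/2}$ (Bobkov & Chistyakov, 2015).
- **(F3)** A log-concave variable $Y$ with variance $v$ satisfies $\|Y-EY\|_8\le C\sqrt v$ (Borell, 1974).

Write $H(p,q)=\|\sqrt p-\sqrt q\|_2/\sqrt2$, so that $d(x)=H^2(f,f(\cdot-x))$.

**Lemma 2.** *The function $d$ is nondecreasing on $[0,\infty)$, and*

$$d(rx)\le\lceil r\rceil^2d(x)\le4r^2d(x)\qquad(r\ge1),\tag{8}$$

$$d(rx)\le2r\,d(x)\qquad(0\le r\le1,\ 0<x\le\sigma),\tag{9}$$

$$d(x)\ge x^2/(10\sigma^2)\qquad(0<x\le\sigma).\tag{10}$$

**Proof.** By (F1), $1-d$ is log-concave. It is even and equals 1 at zero, which gives monotonicity. The triangle inequality for $H$ then gives (8).

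If $d(x)\le1/2$, log-concavity gives $d(rx)\le-r\log(1-d(x))\le2rd(x)$. Otherwise, unimodality and (F2) give

$$d(rx)\le\tfrac12\|f-f(\cdot-rx)\|_1\le rxf(0)\le r\le2rd(x).$$

Finally, $x=\int(y-x/2)\{f(y-x)-f(y)\}\,dy$. Factor the difference of densities as a difference of squares and apply the Cauchy–Schwarz inequality. This gives $x^2\le8d(x)(\sigma^2+x^2/4)$, and (10) follows. ∎

**Proof of Proposition 1.**

By (10), $x/d_k(x)$ is bounded on compact subsets of $(0,\sigma_k]$, so $\Phi_k$ is finite and continuous. It is nonincreasing, and is positive exactly when $\varepsilon<\sigma_k$. Hence (3) has a unique solution, and

$$\Psi_n\le\max\Big\{n\varepsilon',\ \sum_k\Phi_k(\varepsilon')\Big\}\quad\text{for every }\varepsilon'>0.\tag{11}$$

Write $\varepsilon=\varepsilon_n$, and note that $\Psi_n^2/n=\sum_k\varepsilon\Phi_k(\varepsilon)$.

(a) Since $\log_+z\le z/e$, (10) gives $\varepsilon\Phi_k(\varepsilon)\le10\sigma_k^2/e\le4\sigma_k^2$. This is the upper bound.

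If $\sigma_k\ge\varepsilon\sqrt{n/K}$, then $\ell\sigma_k\le2\sigma_k\log(\sigma_k/\varepsilon)\le2\Phi_k(\varepsilon)$. Otherwise $\ell\sigma_k\le\varepsilon n/K$, because $\ell\le\sqrt{n/K}$. Summing over $k$ gives the lower bound.

(b) By Plancherel's identity, with dominated convergence or Fatou's lemma, $8d_k(x)/x^2\to I_k$ as $x\to0$. Fix $0<I'<I_k$, and choose $x_0>0$ such that $d_k(x)\ge I'x^2/8$ for $x\le x_0$.

In the supremum defining $\varepsilon\Phi_k(\varepsilon)$, the range $x\le x_0$ gives at most $8/(eI')$. The remaining range gives $O(\varepsilon\log(1/\varepsilon))$, and $\varepsilon\to0$ by (a). Now let $I'\uparrow I_k$ and use $8/e<3$.

(c) Here constants may depend on $\gamma$ and on the assumption. Maximizing over $x$ gives $\Phi_k(\varepsilon)\lesssim\sigma_k^{1+\gamma}\varepsilon^{-\gamma}$. Conversely, $\Phi_k(\varepsilon)+\varepsilon\gtrsim\sigma_k^{1+\gamma}\varepsilon^{-\gamma}$: take $x=e\varepsilon$ if $e\varepsilon\le\sigma_k$, and otherwise use the term $\varepsilon$. Since $K\le n$, summing gives $n\varepsilon\asymp\varepsilon^{-\gamma}\sum_k\sigma_k^{1+\gamma}$. ∎

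**Proof of Lemma 1(i).**

*Correlation between block sizes.* Let $T_j^+$ be the average of the block maxima at size $2^j$ in group 0. Its variance is $u_j$. Fix $i<j$ and put $r=2^{j-i}$.

Within one block of size $2^j$, let $X_1,\dots,X_r$ be the maxima of the sub-blocks of size $2^i$, and let $M=\max_sX_s$. Independence of blocks and exchangeability give

$$\operatorname{cov}(T_i^+,T_j^+)=2^{j-m}\operatorname{cov}(X_1,M).$$

Let $M'$ be the maximum after $X_1$ is replaced by an independent copy. Then $M'$ is independent of $X_1$, and $\Pr(M\ne M')\le2/(r+1)$. By Hölder's inequality, (F1) and (F3),

$$\begin{aligned}|\operatorname{cov}(X_1,M)|&=|E(X_1-EX_1)(M-M')|\\&\le\|X_1-EX_1\|_8\,\|M-M'\|_8\,(2/r)^{3/4}\le C\sqrt{v_iv_j}\,r^{-3/4}.\end{aligned}$$

Thus $|\operatorname{cov}(T_i^+,T_j^+)|\le C2^{-|i-j|/4}\sqrt{u_iu_j}$. Summing the geometric series, for deterministic weights $w_j$,

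$$\operatorname{var}\Big(\sum_jw_jT_j^+\Big)\le C\sum_jw_j^2u_j.$$

By symmetry, the block minima satisfy the same bound, and $ET_j=\mu$. So whenever $\sum_jw_j=1$,

$$E\Big(\sum_jw_jT_j-\mu\Big)^2\le C\sum_jw_j^2u_j.\tag{12}$$

*Estimated weights.* Put $\xi_j=\hat v_j/v_j$. Then $E\xi_j=1$, and $E\xi_j^4\le C$ by (F3).

By (F2), each of the nine independent differences in $\hat v_j$ has density at most $v_j^{-1/2}$. If $\xi_j\le z$, all nine have absolute value at most $\sqrt{18zv_j}$. Hence $\Pr(\xi_j\le z)\le(72z)^{9/2}$, which gives $E\xi_j^{-4}\le C$.

The numbers $\pi_j=\omega_m^2/u_j$ sum to one. By (4) and Jensen's inequality,

$$W^{-2}=\omega_m^{-2}\sum_j\pi_j\xi_j^{-1},\qquad W^2\le\omega_m^2\sum_j\pi_j\xi_j.$$

This proves both claims about $W$.

The weights in (4) are independent of group 0, so (12) applies conditionally on them. With the Cauchy–Schwarz and Jensen inequalities,

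$$\begin{aligned}E(\hat\mu-\mu)^2&\le C\omega_m^2\,E\Big[\Big(\sum_j\pi_j\xi_j\Big)^2\sum_j\pi_j\xi_j^{-2}\Big]\\&\le C\omega_m^2\Big(\sum_j\pi_jE\xi_j^4\Big)^{1/2}\Big(\sum_j\pi_jE\xi_j^{-4}\Big)^{1/2}\le C\omega_m^2.\qquad∎\end{aligned}$$

**Proof of Lemma 1(ii).**

The first two claims follow from $\omega_m^{-2}=2^m\sum_{j\le m}2^{-j}/v_j$.

Let $q_j=2^{-j-1}$. Define $y_j\ge0$ by $1-F(y_j)=q_j$, and put $\eta_j=f(y_j)/q_j$. At $y_j$, the maximum of $2^j$ noise terms has density

$$2^j(1-q_j)^{2^j-1}f(y_j)\ge\eta_j/4.$$

By (F1) and (F2), $\eta_j^2\le16/v_j$.

Let $\psi$ be the right derivative of $-\log f$. It is nonnegative and nondecreasing on $[0,y_m]$. Integrating $f(y_j+z)\le f(y_j)e^{-\psi(y_j)z}$ over $z\ge0$ shows that $\psi(y_j)\le\eta_j$.

Decompose $\sqrt f=g_1+g_2$, where $g_2=\min\{\sqrt f,\sqrt{f(y_m)}\}$. The function $g_1$ is absolutely continuous and vanishes outside $[-y_m,y_m]$. The interval $[y_{j-1},y_j]$ has mass $q_j$. Therefore

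$$\|g_1-g_1(\cdot-x)\|_2^2\le x^2\|g_1'\|_2^2=\frac{x^2}2\int_0^{y_m}\psi^2f\le\frac{x^2}2\sum_{j=1}^mq_j\eta_j^2.$$

The function $g_2^2$ has total variation $2f(y_m)$, so

$$\|g_2-g_2(\cdot-x)\|_2^2\le\|g_2^2-g_2^2(\cdot-x)\|_1\le2xq_m\eta_m\le q_m+x^2q_m\eta_m^2.$$

The distance $d(x)$ is at most the sum of these two squared norms. Hence

$$d(x)\le q_m+\frac32x^2\sum_{j\le m}q_j\eta_j^2\le2^{-m-1}+12x^2\sum_{j\le m}\frac{2^{-j}}{v_j}.$$

Multiplying by $2^m$ proves the claim. ∎

## APPENDIX B

Throughout, $\varepsilon=\varepsilon_n$.

**Proof of Theorem 1.**

For each arm $k$ and level $m$, generate in advance an infinite sequence of independent batches, independently across pairs $(k,m)$. A stage at that pair reads the beginning of this sequence. Let $U_{k,m}(b)$ be the median of the first $2b-1$ values (5). It is defined even if the stage is never completed. Write $\omega_{k,m}$ for the quantity $\omega_m$ of arm $k$.

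*Step 1: deviations of the index.* Consider one batch, and abbreviate $\omega=\omega_{k,m}$. We have $\hat\mu+aW\ge\mu_k+\omega$ whenever

$$W\ge\omega/\sqrt a\quad\text{and}\quad\hat\mu\ge\mu_k-(\sqrt a-1)\omega.$$

By Lemma 1(i) and Markov's inequality, we can fix an absolute $a$ for which these both hold with probability at least $1-e^{-2}/4$.

Among $2b-1$ independent events of probability at most $p$, at least $b$ occur with probability at most $(4p)^b$. Thus

$$\Pr\{U_{k,m}(b)<\mu_k+\omega_{k,m}\}\le e^{-2b}.\tag{13}$$

Lemma 1(i) also gives $E(\hat\mu+aW-\mu_k)^2\le C\omega^2$. The same counting argument yields $\Pr\{|U_{k,m}(b)-\mu_k|>x/2\}\le(C\omega^2/x^2)^b$. Put

$$Z_{k,m}=\sup_{b\ge3}|U_{k,m}(b)-\mu_k|.$$

Sum over $b\ge3$ when $C\omega^2/x^2\le1/2$, and use the trivial bound otherwise. This gives

$$\Pr(Z_{k,m}\ge x)\le C(\omega_{k,m}/x)^6,\qquad\|Z_{k,m}\|_4\le C\omega_{k,m}.\tag{14}$$

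*Step 2: the cost of reaching accuracy $x$.* Define

$$\lambda_k(x)=\min\{m\ge0:Z_{k,m}<x\},\qquad S_k(x)=\sum_{m=1}^{\lambda_k(x)}2^m.$$

As long as arm $k$ has been selected only with index at least $\mu_k+x$, its level is at most $\lambda_k(x)$. By Minkowski's inequality and (14),

$$\|S_k(x)\|_2\le C\sum_{m\ge0}2^m\min\{1,(\omega_{k,m}/x)^3\}.$$

Lemma 1(ii) gives $(\omega_{k,m}/x)^2\le24/(2^md_k(x))$ whenever $2^md_k(x)\ge1$. It also gives $\omega_{k,m}\le2^{-m/2}\sigma_k$. Consequently,

$$\|S_k(x)\|_2\le C\min\{1/d_k(x),\ (\sigma_k/x)^3\}.$$

We deduce that

$$x\log(x/\varepsilon)\,\|S_k(x)\|_2\le C\{\Phi_k(\varepsilon)+\varepsilon\}\qquad(x\ge e\varepsilon).\tag{15}$$

For $x\le\sigma_k$, this follows from the definition of $\Phi_k$. For $x>\sigma_k$, the left side is at most $C\sigma_k^2\log(x/\varepsilon)/x$, which decreases on $x\ge e\varepsilon$. If $\sigma_k\ge e\varepsilon$, this is at most $C\sigma_k\log(\sigma_k/\varepsilon)\le C\Phi_k(\varepsilon)$. If $\sigma_k<e\varepsilon$, it is at most $C\varepsilon$.

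By (3), the right sides of (15) sum over $k$ to at most $Cn\varepsilon$.

*Step 3: the clock.* Consider a stage after initialization, at level $m\ge1$, that starts at clock $t$. We have $2^m\le2(t+1)$, because for $m\ge2$ the preceding stage of the same arm is counted in $t$. The length of the stage is therefore at most

$$38\,b\,2^m\le76(t+1)\{4+\log(n/(t+1))\}.$$

The right side increases with $t$ for $t+1\le n$.

For $x\ge e\varepsilon$, call the stage *$x$-early* if $t+1\le n(\varepsilon/x)^3$. Applying the length bound to the last such stage shows that

$$\text{all $x$-early stages together use at most }Cn(\varepsilon/x)^2\text{ pulls.}\tag{16}$$

Every other stage after initialization has $b\le7\log(x/\varepsilon)$. So the stages of arm $k$ at levels $1,\dots,\lambda_k(x)$ that are not $x$-early use at most

$$C\log(x/\varepsilon)\,S_k(x)\text{ pulls.}\tag{17}$$

*Step 4: underestimation of the best mean.* Let $D$ be the largest value of $(\mu^*-\max_kU_k)_+$ over all executions of line 4, with $D=0$ if there are none. We show that

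$$nED\le Cn\varepsilon+C\sum_k\Delta_k.\tag{18}$$

Fix an optimal arm $*$ and write $\omega_m=\omega_{*,m}$. Say that its stage $m$ *fails* if it is started and $U_{*,m}(b)<\mu^*+\omega_m$ for the value of $b$ in use. Let $F_m$ be the event that stage $m$ is the first to fail.

If no stage fails, then $D=0$. On $F_m$, we have $D\le\sum_{i\ge m}Z_{*,i}$. By (14), Hölder's inequality and the geometric decay of $\omega_i$,

$$E[D\,1_{F_m}]\le C\omega_m\Pr(F_m)^{3/4}.\tag{19}$$

Suppose that $m\ge1$ and $x:=\omega_m\ge e\varepsilon$. Let $G_m$ be the event that stage $m$ of arm $*$ starts with no earlier failure, and let $t_m$ be its starting clock.

On $G_m$, every selection up to and including this one has index at least $\mu^*+x$. Each arm $k$, including $*$, therefore has level at most $\lambda_k(x)$. Counting pulls through the first pull of this stage, (16) and (17) give

$$(t_m+1)1_{G_m}\le Cn(\varepsilon/x)^2+C\log(x/\varepsilon)\sum_kS_k(x).$$

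By (15), the right side has $L^2$ norm at most $Cn\varepsilon/x$.

The event $G_m$ and the clock $t_m$ are determined without reading the sequence $(*,m)$. Hence (13) and line 5 give

$$\Pr(F_m)\le E\Big[1_{G_m}\Big(\frac{t_m+1}n\Big)^2\Big]\le C(\varepsilon/\omega_m)^2.$$

For $\omega_m<e\varepsilon$, use $\Pr(F_m)\le1$. Then (19) yields

$$\sum_{m\ge1}E[D\,1_{F_m}]\le C\sum_m\min\{\omega_m,\ \varepsilon^{3/2}\omega_m^{-1/2}\}\le C\varepsilon.$$

The last step holds because $\omega_{m+1}\le\omega_m/\sqrt2$, so the terms on either side of $\omega_m=\varepsilon$ are bounded by geometric series.

It remains to treat $m=0$. By (13), $\Pr\{U_{*,0}(3+\lceil\ell\rceil)<\mu^*+\omega_0\}\le K/n$. For each $j\ne*$, we have $D\le\Delta_j+\sum_iZ_{j,i}$, and this bound is independent of that event. Averaging over $j$,

$$E[D\,1_{F_0}]\le\frac K{n(K-1)}\sum_{j\ne*}(\Delta_j+C\sigma_j).$$

Proposition 1(a) gives $\sum_j\sigma_j\le3n\varepsilon$, and (18) follows.

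*Step 5: summing the regret.* Initialization costs at most $C\ell\sum_k\Delta_k$. After initialization, arms with $\Delta_k\le2\max(D,e\varepsilon)$ cost at most $2nD+2en\varepsilon$ in total.

For each arm with $\Delta_k>2e\varepsilon$, let $x_k$ be the largest number of the form $e^i\varepsilon$, with $i\ge1$ an integer, that does not exceed $\Delta_k/2$. It is deterministic, and $\Delta_k<2ex_k$. If also $\Delta_k>2D$, the arm is selected only with index at least $\mu^*-D>\mu_k+x_k$. Its level thus never exceeds $\lambda_k(x_k)$.

Group these arms by $i$. By (16), their $x_k$-early stages cost at most

$$\sum_{i\ge1}2e^{i+1}\varepsilon\cdot Cne^{-2i}\le Cn\varepsilon.$$

By (17) and (15), their other stages have expected cost at most

$$C\sum_{k:\Delta_k>2e\varepsilon}x_k\log(x_k/\varepsilon)\,ES_k(x_k)\le Cn\varepsilon.$$

Together with (18), this proves (6). ∎

**Proof of Corollary 1.**

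For $\Delta>0$, the inequality $\log z\le z$ gives

$$\frac\ell2=\log\frac\Delta{\bar\sigma}+\log\frac{\bar\sigma\sqrt{n/K}}\Delta\le\log\Big(e+\frac\Delta{\bar\sigma}\Big)+\frac{\bar\sigma\sqrt{n/K}}\Delta.$$

Multiply by $\Delta=\Delta_k$ and sum over the suboptimal arms. Then use $\bar\sigma\sqrt{nK}\le\sqrt{nV}$ and Proposition 1(a) in (6). ∎

The lower bounds need two more lemmas. Let $N_k$ be the total number of pulls of arm $k$.

**Lemma 3.** *Suppose $\sum_{k:\sigma_k>\varepsilon}1/d_k(\varepsilon)\ge\beta n$ for some $\beta\in(0,1]$. Then every algorithm has $\sup_{\mathcal M}R_n\ge c\beta\Psi_n$.*

**Proof.** Put $x=\beta\varepsilon/2048$. By (9), $\sum_k1/d_k(x)\ge1024n$. Let arm $j$ have the smallest summand, so that $\sum_{k\ne j}1/d_k(x)\ge512n$.

Under $P$, let arm $j$ have mean $x$ and all other arms mean 0. Some $k\ne j$ has $E_PN_k\le1/(512d_k(x))$. Under $P'$, raise the mean of this arm to $2x$. All gaps are at most $\varepsilon$ and $\ell K\le n$, so both mean vectors lie in $\mathcal M$.

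Let $s=\lfloor1/(128d_k(x))\rfloor$. Markov's inequality gives $P(N_k>s)\le1/4$. The event $\{N_j\ge n/2,\ N_k\le s\}$ depends on arm $k$ only through its first $s$ rewards. The two laws of those rewards have total variation distance at most

$$\sqrt{2s\,d_k(2x)}\le\sqrt{8s\,d_k(x)}\le1/4.$$

Hence $P(N_j<n/2)+P'(N_j\ge n/2)\ge1/2$. On each of these events, the sum of gaps incurred in the corresponding instance is at least $nx/2$. So one of the two regrets is at least $nx/8$. ∎

**Lemma 4.** *Let $f$ be symmetric and log-concave with standard deviation $\sigma$, and let $0<x\le\sigma$. There is a symmetric log-concave density $g$, with standard deviation at most $2\sigma$, such that*

$$d_g(y)\ge d_f(y)/4\ \text{ for all }y\ge x,\qquad\mathrm{KL}\big(f\,\|\,g(\cdot-2x)\big)\le Cd_f(x).$$

**Proof.** Let $g$ be the density of $X+xL/40$, where $X\sim f$ and $L$ is an independent variable with density $e^{-|z|}/2$. It is symmetric, it is log-concave by (F1), and its variance is $\sigma^2+x^2/800$.

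By (8) and (9), $d_f(rx)\le(2r+4r^2)d_f(x)$ for all $r\ge0$. Convexity of $H^2$ then gives

$$H^2(f,g)\le E\,d_f(x|L|/40)\le\Big(\frac2{40}+\frac8{1600}\Big)d_f(x)\le\frac{d_f(x)}{16}.$$

For $y\ge x$, the triangle inequality yields

$$\sqrt{d_g(y)}\ge\sqrt{d_f(y)}-2H(f,g)\ge\tfrac12\sqrt{d_f(y)}.$$

It also yields $H(f,g(\cdot-2x))\le3\sqrt{d_f(x)}$.

Next we bound the likelihood ratio. Suppose $f(z_0)<f(0)/e$ for some $z_0>0$. Log-concavity gives $f(z)\le f(0)e^{-z/z_0}$ for $z\ge z_0$. By (F2),

$$1\le2(1+1/e)z_0f(0)<3z_0/\sigma.$$

Thus $f\ge f(0)/e$ on $[-\sigma/3,\sigma/3]$.

With unimodality, this gives $f(y-z)\ge f(y)/e$ for $y\ge0$ and $0\le z\le x/40$. By symmetry, $g\ge f\cdot\Pr(0\le L\le1)/e$ everywhere. The Laplace kernel also gives $g(y)\le e^{80}g(y-2x)$. So $f/g(\cdot-2x)$ is bounded by an absolute constant.

On any bounded interval of $[0,\infty)$, the function $r\log r-r+1$ is at most a constant times $(\sqrt r-1)^2$. Therefore

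$$\mathrm{KL}\big(f\,\|\,g(\cdot-2x)\big)\le CH^2\big(f,g(\cdot-2x)\big)\le Cd_f(x).\qquad∎$$

**Proof of Theorem 2.**

(i) If $\sigma_k>\varepsilon$, condition (7) gives

$$\Phi_k(\varepsilon)\le\frac\varepsilon{\kappa d_k(\varepsilon)}\sup_{r\ge1}r^{-\gamma}\log r\le\frac\varepsilon{\kappa\gamma\,d_k(\varepsilon)}.$$

The other arms have $\Phi_k(\varepsilon)=0$. By (3), Lemma 3 applies with $\beta=\kappa\gamma$.

(ii) Let $j$ minimize $\Phi_j(\varepsilon)$. For each $k\ne j$ with $\sigma_k>\varepsilon$, choose $x_k\in(\varepsilon,\sigma_k]$ such that

$$z_k:=\frac{x_kL_k}{d_k(x_k)}\ge\frac{\Phi_k(\varepsilon)}2,\qquad\text{where }L_k=\log(x_k/\varepsilon).$$

Then $\sum_kz_k\ge\Psi_n/4$. Put $L_0=8\log(104A)$, and let $\mathcal G$ be the set of these arms with $L_k\ge L_0$.

*Case 1: $\sum_{k\notin\mathcal G}z_k\ge\Psi_n/8$.* By (9), $z_k\le2L_0\varepsilon/d_k(\varepsilon)$ for each arm in this sum. Lemma 3 applies with $\beta=1/(16L_0)$ and proves the claim.

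*Case 2: $\sum_{k\in\mathcal G}z_k\ge\Psi_n/8$.* Take the profile $\mathbf f$, with mean $-x_k$ for $k\in\mathcal G$ and mean 0 otherwise. Arm $j$ is optimal and $\Delta_k\le\sigma_k$ for all $k$, so this instance lies in $\mathcal M$. By assumption, its regret $R$ is at most $4An\varepsilon$.

Fix $k\in\mathcal G$ and write $x=x_k$. Form an alternative instance by giving arm $k$ the mean $+x$ and the noise density $g$ of Lemma 4. Let $\Psi'$ be its complexity and $R'$ its regret.

To bound $\Psi'$, put $\varepsilon'=\sqrt{\varepsilon x}\ge2\varepsilon$. We bound the expression $y\log_+(y/\varepsilon')/d_g(y)$ in two ranges.

- For $x\le y\le2\sigma_k$, let $y'=\min(y,\sigma_k)$. Then $y\le2y'$, $\ y/\varepsilon'\le y'/\varepsilon$ and $d_g(y)\ge d_k(y')/4$. The expression is at most $8\Phi_k(\varepsilon)\le8n\varepsilon$.
- For $y\le x$, (8) and Lemma 4 give $d_g(y)\ge y^2d_k(x)/(16x^2)$. Also $x/d_k(x)\le\Phi_k(\varepsilon)\le n\varepsilon$, since $L_k\ge1$. The expression is at most $16x^2/(\varepsilon'd_k(x))\le16n\varepsilon'$.

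The other arms contribute at most $n\varepsilon$ to the sum in (11). Hence $\Psi'\le17n\varepsilon'$.

The gaps in the alternative sum to at most $Kx+\sum_i\sigma_i$. By Proposition 1(a) and the assumption on $n$,

$$\frac x\varepsilon\le\frac{3n\max_i\sigma_i}{K\bar\sigma}\le3\Big(\frac nK\Big)^2,\qquad\text{so}\qquad\frac{\ell K}n\le\sqrt{\frac Kn}\le2\Big(\frac\varepsilon x\Big)^{1/4}.$$

Applying the assumed guarantee to both instances,

$$R+R'\le A(4n\varepsilon+17n\varepsilon'+3n\varepsilon+\ell Kx)\le26Anx\,e^{-L_k/4}.\tag{20}$$

Let $P$ and $P'$ be the laws of the history in the two instances. We use two standard results (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). The divergence decomposition gives

$$\mathrm{KL}(P\|P')=E_PN_k\cdot\mathrm{KL}\big(f_k\,\|\,g(\cdot-2x)\big).$$

The Bretagnolle–Huber inequality states that $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $B$.

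Arm $k$ has gap $x$ under $P$, and every other arm has gap at least $x$ under $P'$. Taking $B=\{N_k\ge n/2\}$ and using Lemma 4,

$$R+R'\ge\frac{nx}4\exp\{-Cd_k(x)E_PN_k\}.$$

Comparison with (20) gives

$$Cd_k(x_k)E_PN_k\ge L_k/4-\log(104A)\ge L_k/8.$$

This holds for every $k\in\mathcal G$ under the same law $P$. Therefore

$$R=\sum_{k\in\mathcal G}x_kE_PN_k\ge c\sum_{k\in\mathcal G}z_k\ge c\Psi_n.\qquad∎$$
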